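# Short Proofs of Consistency and Central Limit Results in the Admixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Admixture Model explains genotypes by the ancestries of individuals and the allele frequencies of $K$ ancestral populations. Heinzel (2025) gave three limit theorems for its maximum likelihood estimator (MLE): consistency in the unsupervised setting, a central limit theorem in the semi-supervised setting, and a limit theorem for ancestries on the boundary. We give short, elementary proofs of all three, with fewer assumptions. Consistency follows from Markov's inequality, in a stronger finite-sample form. Both distributional results follow from one exact identity for the score, which exhibits the rescaled MLE as a projection. They need no Taylor expansion, no separate consistency proof and no uniqueness of the MLE.

## 1 Introduction

Ancestry estimates are used in forensic genetics, in association studies and in research on population history. They are commonly computed by maximum likelihood in the Admixture Model (Alexander et al., 2009). In the *supervised* setting, only ancestries are estimated. In the *unsupervised* setting, all ancestries and all allele frequencies are estimated. In the *semi-supervised* setting, a fixed number of each is estimated and the others are known.

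Pfaff et al. (2004) and Pfaffelhuber and Rohde (2022) studied the uncertainty of the supervised MLE. The three theorems considered here are due to Heinzel (2025). That paper adapts the consistency proof of Hoadley (1971) to an infinite product space. It then checks nine conditions of Hoadley for asymptotic normality, and five conditions of Andrews (1999) for the boundary case. Dette et al. (2026) also rely on Hoadley's theory in the supervised setting. A different route is the theory of convex criteria (Hjort and Pollard, 1993; Brunel, 2025), which passes through locally uniform convergence of random convex functions. It does not apply directly to the semi-supervised log-likelihood, which contains terms that are not jointly concave.

We use none of this theory. As a function of one ancestry, or of the allele frequencies at one marker, the likelihood is proportional to $\prod_t(1+\langle y_t,h\rangle)$, where $h$ is the deviation from the true value. The identity

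$$\frac{y}{1+\langle y,h\rangle}=y-\frac{yy^\top}{1+\langle y,h\rangle}\,h \tag{1}$$

turns the first-order condition into a single inequality. This inequality gives both the rate of convergence and the limit law, in the interior and on the boundary.

The ingredients have precedents. Owen (1990) used identity (1) to bound and expand the Lagrange multiplier in empirical likelihood, and Lemma 4.1 is a constrained version of his argument. Bing et al. (2022) derived rates for mixture weights from a related quadratic inequality, also obtained from the optimality conditions. Projections onto cones as boundary limits go back to Chernoff (1954) and Self and Liang (1987). Our consistency proof is a one-scale case of the classical method of bounding square roots of likelihood ratios over a finite cover (Le Cam, 1973; Wong and Shen, 1995). Our contribution is to reduce the three theorems to these elementary steps.

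Section 2 defines the model. Section 3 states the results and compares them with the original statements. Section 4 contains the proofs.

## 2 Admixture Model

Fix $K\ge2$ and let $\mathbb S^K$ be the set of probability vectors in $\mathbb R^K$. As in Heinzel (2025), markers are bi-allelic.

**Definition 2.1 (Admixture Model).** A parameter $\theta=(q,p)\in\Theta$ consists of ancestries $q_i\in\mathbb S^K$, $i\in\mathbb N$, and allele frequencies $p_m\in[0,1]^K$, $m\in\mathbb N$. Put $c_{i,m}:=\langle q_i,p_m\rangle$. True values carry the superscript $0$, and $\mathbb P,\mathbb E$ refer to them. We observe independent genotypes

$$X_{i,m}\sim\mathrm{Bin}(2,c^0_{i,m}),\qquad i\le N,\ m\le M.$$

An MLE $\hat\theta=(\hat q,\hat p)$ is any maximizer of the likelihood over the unknown vectors among $q_1,\dots,q_N,p_1,\dots,p_M$, chosen as a function of the data. Known vectors keep their true values.

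An MLE exists by compactness. All results below hold for every choice of it.

**Remark 2.2.** We may write $X_{i,m}=Y_{i,m,1}+Y_{i,m,2}$ with independent Bernoulli$(c^0_{i,m})$ variables. We call $t=(i,m,j)$ an *allele*. Up to a factor that depends only on the data, the likelihood is

$$L(\theta)=\prod_t f_t(\theta),\qquad f_t(\theta):=\begin{cases}c_{i,m},&Y_t=1,\\ 1-c_{i,m},&Y_t=0.\end{cases}$$

Almost surely, $L(\hat\theta)\ge L(\theta^0)>0$.

## 3 Main Results

Throughout, $N,M\to\infty$ means $\min(N,M)\to\infty$, with no condition on $N/M$. We begin with the unsupervised setting, where the true parameter is arbitrary.

**Theorem 1 (Consistency).** *Let $\gamma>0$ and define*

$$\begin{aligned}
\Delta(\theta)&:=\Big(\frac1{NM}\sum_{i\le N,\,m\le M}(c_{i,m}-c^0_{i,m})^2\Big)^{1/2},\\
d(\hat\theta,\theta)&:=\sum_{i\le N}\frac{|\hat q_i-q_i|}{2^i}+\sum_{m\le M}\frac{|\hat p_m-p_m|}{2^m},\\
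\mathcal M(\gamma)&:=\Big\{\theta\in\Theta:\lim_{N',M'\to\infty}\frac1{N'M'}\sum_{i\le N',\,m\le M'}|c_{i,m}-c^0_{i,m}|\le\gamma\Big\}.
\end{aligned}$$

*(a) For all $N$ and $M$,*

$$\mathbb P\big(\Delta(\hat\theta)\ge\gamma\big)\le\Big\lceil\frac{64(K+1)}{\gamma^4}\Big\rceil^{K(N+M)}e^{-\gamma^2NM/2}.$$

*In particular, $\frac1{NM}\sum_{i,m}|\hat c_{i,m}-c^0_{i,m}|\le\Delta(\hat\theta)\to0$ in probability as $N,M\to\infty$.*

*(b) For every $\epsilon>0$,*

$$\lim_{N,M\to\infty}\mathbb P\Big(\min_{\theta\in\mathcal M(\gamma)}d(\hat\theta,\theta)\ge\epsilon\Big)=0.$$

*This also holds with "$\ge\gamma$" in the definition of $\mathcal M(\gamma)$, whenever the resulting set is nonempty.*

Part (b) is Theorem 1 of Heinzel (2025). The set is printed there with "$\ge\gamma$", which makes it empty for $\gamma>1$. The surrounding text and the proof indicate that "$\le\gamma$" is meant, and we cover both readings. Our proof shows that (b) holds for every estimator, because membership in $\mathcal M(\gamma)$ ignores finitely many individuals and markers. We therefore also prove (a), which expresses the intended conclusion that the MLE recovers the true allele probabilities on average.

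The central limit results involve the Fisher information.

**Notation 3.1.** For $q\in\mathbb S^K$, write $q':=(q_1,\dots,q_{K-1})$. Let $a_m:=(p^0_{k,m}-p^0_{K,m})_{k<K}$. When the limits exist, put

$$\Gamma^q_i:=\lim_{M\to\infty}\frac1M\sum_{m\le M}\frac{2\,a_ma_m^\top}{c^0_{i,m}(1-c^0_{i,m})},\qquad
\Gamma^p_m:=\lim_{N\to\infty}\frac1N\sum_{i\le N}\frac{2\,q^0_i(q^0_i)^\top}{c^0_{i,m}(1-c^0_{i,m})}.$$

The summands are the expected negative Hessians of the log-likelihood of $X_{i,m}$ at $\theta^0$, with respect to $q_i'$ and $p_m$. Terms with $c^0_{i,m}\in\{0,1\}$ are omitted. There are only finitely many of these below, so the limits are the information matrices of Heinzel (2025).

**Assumption 3.2.** The unknown vectors are $q_1,\dots,q_{N_C}$ and $p_1,\dots,p_{M_C}$, with $N_C,M_C$ fixed. For some $\epsilon>0$, all entries of $q^0_1,\dots,q^0_{N_C}$ are at least $\epsilon$, and all entries of all $p^0_m$ lie in $[\epsilon,1-\epsilon]$.

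**Theorem 2 (Central Limit Theorem, Open Parameter Space).** *Let Assumption 3.2 hold, and suppose that*

$$\bar\Gamma:=\operatorname{diag}\big(\Gamma^q_1,\dots,\Gamma^q_{N_C},\Gamma^p_1,\dots,\Gamma^p_{M_C}\big)$$

*exists and is positive definite. Then, as $N,M\to\infty$,*

$$\Big(\big(\sqrt M(\hat q_i'-q_i^{0\prime})\big)_{i\le N_C},\ \big(\sqrt N(\hat p_m-p^0_m)\big)_{m\le M_C}\Big)\Longrightarrow\mathcal N(0,\bar\Gamma^{-1}).$$

The last theorem allows the true ancestry to lie on the boundary.

**Theorem 3 (Central Limit Theorem, Closed Parameter Space).** *Let $N=1$, drop the index $i$, and let the allele frequencies be known. Label the populations so that $q^0_K>0$. Suppose that, for some $\epsilon>0$, all but finitely many $c^0_m$ lie in $[\epsilon,1-\epsilon]$, and that $\Gamma:=\Gamma^q$ exists and is positive definite. Let $Z\sim\mathcal N(0,\Gamma^{-1})$ and*

$$\Lambda:=\{v\in\mathbb R^{K-1}:v_k\ge0\text{ whenever }q^0_k=0\}.$$

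*Then, as $M\to\infty$,*

$$\sqrt M(\hat q'-q^{0\prime})\Longrightarrow\operatorname*{argmin}_{\lambda\in\Lambda}\,(\lambda-Z)^\top\Gamma(\lambda-Z).$$

**Remark 3.3.** These statements contain Theorems 2 and 3 of Heinzel (2025).

- We do not need that paper's conditions $(*)$, $(**)$ and $(***)$, or uniqueness of the MLE. Positive definiteness is needed only at the true parameter.
- The original Theorem 2 maximizes over the interior of the parameter space. By continuity, such a maximizer is also an MLE in our sense. Conversely, Theorem 2 shows that our MLE is interior with probability tending to one.
- The original cone also requires $v_k\le0$ for each $k<K$ with $q^0_k=1$. There is no such $k$, since $q^0_K>0$.

## 4 Proofs of the Main Results

We first prove Theorem 1. The proofs of Theorems 2 and 3 do not depend on it.

### 4.1 Consistency of the MLE

For $x,y\in[0,1]$,

$$\sqrt{xy}+\sqrt{(1-x)(1-y)}\le1-\tfrac12(x-y)^2. \tag{2}$$

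Indeed, write $x=\sin^2\alpha$ and $y=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$. Then $x-y=\sin(\alpha-\beta)\sin(\alpha+\beta)$, so the left side is $\cos(\alpha-\beta)\le\sqrt{1-(x-y)^2}$.

*Proof of Theorem 1.* (a) Put $\eta:=\gamma^2/8$ and $r:=\lceil(K+1)/\eta^2\rceil$. Divide $[0,1]^{K(N+M)}$ into $r^{K(N+M)}$ cubes of side $1/r$. Consider a cube that contains a parameter $\theta^*$ with $\Delta(\theta^*)\ge\gamma$, and fix this $\theta^*$. For any parameter $\theta$ in the same cube,

$$|c_{i,m}-c^*_{i,m}|\le|\langle q_i-q_i^*,p_m\rangle|+|\langle q_i^*,p_m-p_m^*\rangle|\le\frac{K+1}r\le\eta^2,$$

so $\sqrt{f_t(\theta)}\le\sqrt{f_t(\theta^*)}+\eta$. Hence, if $\hat\theta$ lies in this cube,

$$1\le\sqrt{\frac{L(\hat\theta)}{L(\theta^0)}}\le\prod_t\frac{\sqrt{f_t(\theta^*)}+\eta}{\sqrt{f_t(\theta^0)}}.$$

The $2NM$ factors on the right are independent. By (2), the factor with index $t=(i,m,j)$ has expectation at most $1-\frac12(c^*_{i,m}-c^0_{i,m})^2+2\eta$. By Markov's inequality and $1+x\le e^x$, the cube contains $\hat\theta$ with probability at most

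$$\exp\big(NM(4\eta-\Delta(\theta^*)^2)\big)\le e^{-\gamma^2NM/2}.$$

Summing over these cubes gives the bound. It tends to zero because $(N+M)/(NM)\to0$.

(b) Take any $\theta\in\mathcal M(\gamma)$. In the reading "$\le\gamma$", one may take $\theta^0$. Replace its first $N$ ancestries and its first $M$ frequency vectors by those of $\hat\theta$. This changes the average in the definition of $\mathcal M(\gamma)$ by at most $N/N'+M/M'$, so the limit is unchanged. The new parameter lies in $\mathcal M(\gamma)$ and has $d$-distance zero from $\hat\theta$. ∎

### 4.2 Central Limit Results

Besides Slutsky's lemma and the continuous mapping theorem, we use two textbook facts.

- *Lindeberg's theorem for bounded summands.* Consider sums of independent centered random vectors, where the summands are bounded by a deterministic quantity tending to zero. If the covariance matrices of the sums tend to $\Gamma$, then the sums converge in distribution to $\mathcal N(0,\Gamma)$.
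- *Projections.* Let $\Lambda$ be nonempty, closed and convex, and let $\Gamma\succ0$. The map $\Pi(z):=\operatorname{argmin}_{\lambda\in\Lambda}(\lambda-z)^\top\Gamma(\lambda-z)$ is Lipschitz. A point $u\in\Lambda$ equals $\Pi(z)$ if and only if $(z-u)^\top\Gamma(v-u)\le0$ for all $v\in\Lambda$.

The next lemma is the main step. Its random quantities depend on $n$, which we suppress, and no independence is assumed.

**Lemma 4.1.** *Let $H\subset\mathbb R^D$ be a bounded convex set containing $0$. Suppose that it agrees with a closed convex cone $\Lambda$ on an open ball $U$ around $0$. For each $n$, let $(y_t)$ be finitely many random vectors with $|y_t|\le B$, for a constant $B$, and with $1+\langle y_t,h\rangle\ge0$ on $H$. Let $\hat h$ maximize $\prod_t(1+\langle y_t,h\rangle)$ over $H$. If*

$$S:=\frac1{\sqrt n}\sum_ty_t=O_P(1),\qquad V:=\frac1n\sum_ty_ty_t^\top\xrightarrow{P}\Gamma\succ0,$$

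*then $\sqrt n\,\hat h=\Pi(\Gamma^{-1}S)+o_P(1)$.*

*Proof.* The product equals $1$ at $h=0$, so all its factors are positive at $\hat h$. Put

$$\hat v:=\sqrt n\,\hat h,\qquad W:=\frac1n\sum_t\frac{y_ty_t^\top}{1+\langle y_t,\hat h\rangle}.$$

By (1), the logarithm of the product has gradient $\sqrt n\,(S-W\hat v)$ at $\hat h$. Since $\hat h$ is a maximizer and $H$ is convex,

$$\langle S-W\hat v,\ v-\hat v\rangle\le0\qquad\text{for all }v\in\sqrt n\,H. \tag{3}$$

*The rate.* The denominators in $W$ are at most $C:=1+B\sup_{h\in H}|h|$, so $W\succeq V/C$. Taking $v=0$ in (3) gives

$$C^{-1}\lambda_{\min}(V)\,|\hat v|^2\le\hat v^\top W\hat v\le|S|\,|\hat v|.$$

Thus $\hat v=O_P(1)$ and $\hat h\xrightarrow{P}0$. The denominators in $W$ lie between $1-B|\hat h|$ and $1+B|\hat h|$, so $W\xrightarrow{P}\Gamma$.

*The limit.* It follows that

$$z:=\hat v+\Gamma^{-1}(S-W\hat v)=\Gamma^{-1}S+o_P(1),$$

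and (3) reads $(z-\hat v)^\top\Gamma(v-\hat v)\le0$. With probability tending to one, $\hat h\in U$. In that case $\hat v\in\Lambda$, and for each $v\in\Lambda$ an initial piece of the segment from $\hat v$ to $v$ lies in $\sqrt n\,H$. The inequality therefore holds for all $v\in\Lambda$, which means $\hat v=\Pi(z)$. Since $\Pi$ is Lipschitz, the claim follows. ∎

We apply the lemma to one *block* at a time. A block is either an unknown ancestry $q_i'$, with $n:=M$ and $\Gamma:=\Gamma^q_i$, or an unknown frequency vector $p_m$, with $n:=N$ and $\Gamma:=\Gamma^p_m$.

Freeze all other blocks at their values in $\hat\theta$. Write the chosen block as its true value plus $h$, where $h$ ranges over a translated simplex or cube $H$. The block enters $2n$ of the factors $f_t$, and each of these is a nonnegative affine function $g_t(h)$ on $H$. If $g_t(0)>0$, then

$$\frac{g_t(h)}{g_t(0)}=1+\langle y_t,h\rangle,\qquad y_t:=\frac{\nabla g_t}{g_t(0)}.$$

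A joint maximizer is also a maximizer in each block. So, provided all $g_t(0)$ are positive, the estimation error $\hat h$ of the block maximizes $\prod_t(1+\langle y_t,h\rangle)$ over $H$.

Call an allele $t=(i,m,j)$ of the block *regular* if the other vector in $\langle q_i,p_m\rangle$ is known and $c^0_{i,m}\in[\epsilon,1-\epsilon]$. This property is not random. For a regular allele,

$$y_t=\frac{Y_t-c^0_{i,m}}{c^0_{i,m}(1-c^0_{i,m})}\,b_t,\qquad b_t:=\begin{cases}a_m&\text{for the block }q_i',\\ q^0_i&\text{for the block }p_m.\end{cases} \tag{4}$$

**Corollary 4.2.** *Consider a block for which $\Gamma$ exists and is positive definite, and for which $H$ agrees near $0$ with a closed convex cone $\Lambda$. Suppose that its irregular alleles belong to a fixed finite set, and that almost surely they satisfy $g_t(0)>0$ and $|y_t|\le B$ for a constant $B$. Then*

$$S^*:=\frac1{\sqrt n}\sum_{t\text{ regular}}y_t\Longrightarrow\mathcal N(0,\Gamma),\qquad\sqrt n\,\hat h=\Pi(\Gamma^{-1}S^*)+o_P(1).$$

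*Proof.* The vectors (4) are independent and centered, and their entries are bounded by $1/\epsilon$. Their covariance matrices are $b_tb_t^\top/\big(c^0_{i,m}(1-c^0_{i,m})\big)$. Each genotype has two alleles and only finitely many are left out, so $\operatorname{Cov}(S^*)\to\Gamma$.

Lindeberg's theorem gives the first claim. Chebyshev's inequality gives $n^{-1}\sum_{t\text{ regular}}y_ty_t^\top\xrightarrow{P}\Gamma$. The irregular alleles contribute $O(n^{-1/2})$ to $S$ and $O(n^{-1})$ to $V$, so Lemma 4.1 gives the second claim. ∎

It remains to bound $y_t$ for the irregular alleles in each setting.

#### 4.2.1 Open Parameter Space

*Proof of Theorem 2.* The true value of each block is interior, so $\Lambda$ is the whole space and $\Pi$ is the identity. All $c^0_{i,m}$ lie in $[\epsilon,1-\epsilon]$. Hence the irregular alleles are those with $i\le N_C$ and $m\le M_C$. Let $t$ be one of them.

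- For the block $p_m$, the value $g_t(0)$ is $\langle\hat q_i,p^0_m\rangle$ or one minus this number, so $g_t(0)\ge\epsilon$. Also $\nabla g_t=\pm\hat q_i$.
- For the block $q_i'$, we have $g_t=\langle q_i,\pi\rangle$, where $\pi$ is $\hat p_m$ or $(1,\dots,1)-\hat p_m$. Here $\pi\ne0$, because $L(\hat\theta)>0$. Thus $g_t(0)\ge\epsilon\max_k\pi_k>0$. The entries $\pi_k-\pi_K$ of $\nabla g_t$ are at most $\max_k\pi_k$ in absolute value.

In both cases the entries of $y_t$ are bounded by $1/\epsilon$. By Corollary 4.2, the rescaled error of each block is $\Gamma^{-1}S^*+o_P(1)$, and $\Gamma^{-1}S^*\Rightarrow\mathcal N(0,\Gamma^{-1})$.

The sum $S^*$ for $q_i'$ uses only individual $i$ at markers $m>M_C$. The sum for $p_m$ uses only marker $m$ in individuals $i>N_C$. These sets of alleles are pairwise disjoint, so the sums of the different blocks are independent. They therefore converge jointly, and Slutsky's lemma gives the claim. ∎

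#### 4.2.2 Closed Parameter Space

*Proof of Theorem 3.* There is one block, with

$$H=\Big\{h\in\mathbb R^{K-1}:\ h_k\ge-q^0_k\text{ for all }k<K,\ \ \sum_{k<K}h_k\le q^0_K\Big\}.$$

Since $q^0_K>0$, this set agrees with $\Lambda$ near $0$. There are finitely many irregular alleles. For each of them, $g_t(0)=f_t(\theta^0)$ is almost surely positive, and $y_t$ takes at most two values, which do not depend on $M$. So these $y_t$ are bounded. Corollary 4.2 and the continuity of $\Pi$ give

$$\sqrt M(\hat q'-q^{0\prime})=\Pi(\Gamma^{-1}S^*)+o_P(1)\Longrightarrow\Pi(Z).\qquad∎$$

## 5 Discussion

The proofs use two features of the Admixture Model. First, it has at most $K(N+M)$ parameters for $2NM$ independent alleles, so a crude grid suffices for consistency. Second, each allele probability is affine in each block. The first-order condition then takes the exact form (3), and the interior and boundary cases differ only in the cone $\Lambda$.

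In the semi-supervised setting, the blocks interact through finitely many bounded terms, which vanish after rescaling. This explains why the limiting covariance is block diagonal and why $N$ and $M$ may grow at unrelated speeds.

Theorem 1(a) concerns the products $\langle q_i,p_m\rangle$. Recovering $q$ and $p$ separately in the unsupervised setting requires identifiability conditions, which we have not studied. Likewise, we neither use nor reprove the uniqueness criteria of Heinzel (2025).
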